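# Dividing delay among the stages of an RC circuit: tight conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dominant time constant of one RC circuit can be minimized by quasiconvex optimization. The delay of a chain of $k$ such circuits is a sum of dominant time constants, and is not quasiconvex. Vandenberghe, Boyd and El Gamal suggested giving every stage an equal share of the delay. We determine how far this can be improved, when the conductances and capacitances are affine in common design variables and the stages may have any size.

Equal shares lose a factor of at most $k$. For any $\rho>1$, the best of $O((\rho/(\rho-1))^k)$ *random* divisions loses at most $\rho$, with constant probability. Our main result is that this base is optimal. Under the randomized strong exponential time hypothesis, no algorithm achieves a fixed factor $\rho$ in time $\gamma^kN^{O(1)}$ with $\gamma<\rho/(\rho-1)$, where $N$ is the input length. Under the randomized exponential time hypothesis, no polynomial-time algorithm achieves a factor $o(k/\log k)$, and this is also tight.

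Both lower bounds hold for sizing gates with parallel drivers, and for minimizing a sum of $k$ positive linear ratios over a polytope. For stages arranged in an arbitrary timing graph of fixed depth $k$, improving on the factor $k$ of equal shares is NP-hard.

## 1 Introduction

A signal in a digital circuit usually passes through several RC stages, whose delays add. The stages cannot be sized separately, since a gate that drives one stage is a load on the previous one. For RC trees with the Elmore delay this causes no difficulty, because a sum of posynomials is a posynomial [FD85]. Vandenberghe, Boyd and El Gamal [VBE96] showed that the *dominant time constant* extends convex sizing to circuits with resistor loops, several sources, and coupling capacitors. Their method relies on quasiconvexity, however, and quasiconvexity is lost under addition. In their repeater example [VBE96, §5.2] they therefore split the allowed delay equally between the stages, and accept a suboptimal design.

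Some loss is unavoidable. Even for single-node stages the problem is that of minimizing a sum of linear ratios, which is NP-hard [Mat96, FJ01]. For a fixed number of ratios there are approximation schemes [DL11, MS13]. These results leave open how the cost of a given accuracy must grow with the number $k$ of stages, and whether an algorithm that inspects the circuit can do better than one that merely tries different splits.

In this paper we answer both questions, under standard hypotheses on the complexity of satisfiability. Trying about $(\rho/(\rho-1))^k$ random splits gives a design within a factor $\rho$ of the optimum. Under the randomized strong exponential time hypothesis, no algorithm whose dependence on the input length is polynomial has a smaller base. Thus the base is exactly $2$ for a factor of two, and exactly $11$ for an accuracy of ten percent. Under the randomized exponential time hypothesis, the factors achievable in polynomial time stop at order $k/\log k$. The hard instances have stages that are much larger than $k$, and element values of very different magnitudes.

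The proof encodes truth assignments as vectors of stage delays. The code has nearly the largest possible rate, and its decoder is monotone, so that it can be built from conductances and capacitances. No PCP theorem or gap hypothesis is used.

The paper is organized as follows. In §2 we describe the circuit models. In §3 we analyze random splitting, state the lower bound, and compare it with earlier work. The code is constructed in §4 and turned into circuits in §5, and §6 completes the proof. Section 7 treats timing graphs and stages without loops.

## 2 Circuit models

### 2.1 Chain of RC stages

The design variable $x$ ranges over a nonempty polytope $X$, which may express limits on sizes, area and power. Stage $j$ has a conductance matrix $G_j(x)$ and a capacitance matrix $C_j(x)$. Both are symmetric, affine in $x$, and positive definite on $X$. The dominant time constant of the stage is

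$$T_j(x)=\min\{T \mid TG_j(x)-C_j(x)\succeq 0\}.$$

The *delay* of a chain of $k$ stages, and its optimal value, are

$$D(x)=T_1(x)+\cdots+T_k(x),\qquad D^\star=\min_{x\in X}D(x).$$

The data are rational and have total length $N$ in binary. An algorithm *achieves the factor* $\rho$ if, with probability at least $2/3$, it returns $x\in X$ with $D(x)\le\rho D^\star$.

The upper bound will apply to all chains. The lower bounds will apply to each of the following two special classes.

### 2.2 Single-node chain

Here every stage has one node, and $G_j$ and $C_j$ are scalar affine functions with nonnegative coefficients. The problem is to minimize $\sum_j C_j(x)/G_j(x)$ over a polytope.

### 2.3 Gate chain

A *gate network* consists of nets and gates. Each net is a single node, and all capacitors are grounded. A gate $g$ has a size $x_g$, one output net, and a possibly empty set of input nets. It contributes

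- a conductance $x_g$ between its output net and a source;
- a capacitance $\sigma_gx_g$ on its output net, where $\sigma_g\ge0$;
- a capacitance $\eta x_g$ on each input net, where $\eta>0$.

A net may be driven by several gates in parallel. It may also have a fixed capacitance, and a fixed conductance to a source. Its time constant is its total capacitance divided by its total conductance. The only constraints are $x_{\min}\le x_g\le1$, with $x_{\min}>0$.

A *gate chain* is a gate network whose nets are arranged in levels, with the inputs of each gate one level before its output. Level $j$ is stage $j$. Its matrices are diagonal, so $T_j$ is the largest time constant of a net in that level. As with a repeater, each variable affects at most two consecutive stages.

## 3 Delay allocation

### 3.1 Equal splitting

A *split* is a vector $w>0$ with $\sum_jw_j=1$. Each split gives a generalized eigenvalue minimization problem (GEVP)

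$$\begin{array}{ll}\text{minimize}&T\\ \text{subject to}&Tw_jG_j(x)-C_j(x)\succeq0,\quad j=1,\dots,k\\ &x\in X.\end{array}\tag{1}$$

Every feasible pair $(x,T)$ satisfies $D(x)\le T$. Let $x^\star$ minimize $D$. For the equal split $w_j=1/k$, the pair $(x^\star,kD^\star)$ is feasible, so equal splitting achieves the factor $k$.

### 3.2 Random splitting

**Theorem 1.** *Let $\rho>1$. Solve (1) for $\lceil 2(\rho/(\rho-1))^{k-1}\rceil$ independent, uniformly distributed splits. With probability at least $1-e^{-2}$, the best design found has delay at most $\rho D^\star$.*

To see this, note that $(x^\star,\rho D^\star)$ is feasible in (1) whenever

$$w_j\ge T_j(x^\star)/(\rho D^\star),\qquad j=1,\dots,k.$$

The right-hand sides add up to $1/\rho$. The splits that satisfy these inequalities therefore form a translate of the simplex scaled by $1-1/\rho$, and have probability $q=(1-1/\rho)^{k-1}$. All trials fail with probability at most $(1-q)^{2/q}\le e^{-2}$. This proves the theorem.

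For $\rho=k/(a\ln k)$, with $a>0$ constant, the number of trials is $k^{a+o(1)}$.

Exact solutions of (1) are not needed. Rounding $w$ up to multiples of $k^{-2}$, and solving to relative accuracy $1/k$, loses a factor $1+O(1/k)$. For large $k$ and $\rho$ bounded away from one, reducing $\rho$ by this factor multiplies the number of trials by a constant. For the classes of §2.2 and §2.3, each trial then takes polynomial time, by bisection and linear programming.

### 3.3 Lower bound

We use the hypotheses of Impagliazzo and Paturi [IP01], in their versions for bounded-error randomized algorithms. Here $n$ is the number of Boolean variables.

- *Exponential time hypothesis (ETH).* For some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta n})$.
- *Strong exponential time hypothesis (SETH).* For every $\delta>0$ there is an $\ell$ such that $\ell$-SAT cannot be decided in time $O(2^{(1-\delta)n})$.

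**Theorem 2.** *The following statements hold for single-node chains, and also for gate chains.*

*(a) Assume randomized SETH. For fixed $\rho>1$, $\gamma<\rho/(\rho-1)$ and $c$, no algorithm achieves the factor $\rho$ in time $O(\gamma^kN^c)$.*

*(b) Assume randomized ETH. No polynomial-time algorithm achieves a factor $o(k/\log k)$.*

In [VBE96, §5.2] the area is minimized subject to a delay bound $T_{\max}$. The proof of Theorem 2 covers that formulation too. It shows that the same time is needed to find any design with delay at most $\rho T_{\max}$, given that the bound $T_{\max}$ can be met.

### 3.4 Comparison with earlier results

The approximation schemes of [DL11, MS13] search a grid whose dimension grows with $k$. Theorem 1 is an elementary randomized form of such a search. We know of no earlier lower bound that identifies the base for any $\rho$, or the threshold $k/\log k$, either for RC circuits or for sums of ratios.

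The closest results concern discrete problems. Minimizing the number of violated linear relations is hard to approximate within $2^{\log^{1-\epsilon}N}$, unless NP has quasipolynomial algorithms [ABSS97, AK98]. That bound uses a weaker hypothesis than ours and is stated in terms of $N$, whereas ours is in terms of $k$. Esmer *et al.* [EKMNS22] found the exact base for approximately minimizing the size of a set in a monotone family. Their lower bound counts queries to a membership oracle. In Theorem 2 the algorithm sees the entire instance.

Our proof borrows three ideas. Umans [Uma99] used dispersers to create a gap in a monotone minimization problem, and the code of §4.2 is a weighted analogue. Marx [Mar13] used a conjunction over hash functions to isolate a solution by monotone logic, and we do so in §4.4. Adding codewords and decoding them successively is standard in information theory [Cov72]. Here successive decoding keeps the decoder small without sacrificing the exact base.

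## 4 Encoding assignments as stage delays

### 4.1 Monotone tests

For vectors, $t\le B$ is meant componentwise, and $|B|=\sum_jB_j$. A *test* is a Boolean circuit of AND and OR nodes, of arbitrary fan-in, whose inputs are predicates

$$[B_j\ge\tau],\qquad j=1,\dots,k,\quad\tau=0,1,\dots,k^3+1,$$

about a vector $B\in\mathbf R_+^k$. If a test accepts $B$, it accepts every larger vector.

Fix an integer $r\ge1$, and let $k$ be sufficiently large in terms of $r$. Let $R>1$ be the desired gap, and put

$$W=k^2,\qquad D_0=rW,\qquad s_i=\left\lfloor\frac{k}{Rr-i+1}\right\rfloor,\quad i=1,\dots,r.\tag{2}$$

Suppose $b_1,\dots,b_r$ are nonnegative integers with

$$2^{b_i}\le\frac{e^{s_i}}{12k^2},\tag{3}$$

and let $b=\max_ib_i$. These conditions imply $1\le s_i\le k$, $b_i\le2s_i$, and $RD_0\le k^3$.

Let $\varphi$ be a CNF formula with $n=b_1+\cdots+b_r$ variables and $m\ge1$ clauses. In this section we construct, in randomized time

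$$\big(m\,2^b\,k^{r^2}\big)^{O(1)}\tag{4}$$

with an absolute constant in the exponent, a test $F$ of depth at most $5r+2$ that has two properties.

- **(T1)** If $\varphi$ is satisfiable, $F$ accepts an integer vector $t$ with $|t|=D_0$.
- **(T2)** If $\varphi$ is unsatisfiable, then with probability at least $0.9$, $F$ accepts no $B$ with $|B|\le RD_0$.

### 4.2 Sparse delay vectors

For $1\le s\le k$, let $\mathcal V_s$ be the set of nonnegative integer $k$-vectors with sum $W$ and exactly $s$ nonzero entries. If $t$ is uniform on $\mathcal V_s$, then

$$B\ge0,\quad |B|\le kW/s\quad\Longrightarrow\quad\Pr(t\le B)\le6k^2e^{-s}.\tag{5}$$

This is shown by counting. There are at most $\prod_{j\in S}B_j$ vectors $t\le B$ with a given support $S$. By Maclaurin's inequality,

$$\sum_{\#S=s}\ \prod_{j\in S}B_j\le\binom ks\left(\frac{|B|}{k}\right)^s\le\binom ks\left(\frac Ws\right)^s.$$

Since $W\ge s^2$, we have $\prod_{l<s}(1-l/W)\ge1/2$, and hence

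$$\#\mathcal V_s=\binom ks\binom{W-1}{s-1}=\binom ks\frac sW\binom Ws\ge\binom ks\frac sW\,\frac{W^s}{2\,s!}.$$

The quotient of the two bounds is $2W\,s!/s^{s+1}$. Now (5) follows from $s!\le s^{s+1}e^{1-s}$.

### 4.3 The code

Divide the variables of $\varphi$ into blocks of sizes $b_1,\dots,b_r$. We identify an assignment to block $i$ with an integer $a$, $0\le a<2^{b_i}$. For every $i$ and $a$, draw $t^i(a)$ independently and uniformly from $\mathcal V_{s_i}$. The *codeword* of a full assignment $(a_1,\dots,a_r)$ is

$$t^1(a_1)+\cdots+t^r(a_r),$$

and its entries add up to $D_0$.

Call the code *good* if, for every $i$ and every integer vector $B\ge0$ with $|B|\le kW/s_i$, fewer than $k^2$ values of $a$ satisfy $t^i(a)\le B$. For fixed $i$ and $B$, by (3) and (5), this condition fails with probability at most

$$\big(2^{b_i}\cdot6k^2e^{-s_i}\big)^{k^2}\le2^{-k^2}.$$

There are at most $r(k^3+1)^k$ pairs $(i,B)$. For large $k$ the code is therefore good with probability at least $0.95$. This leaves room for the small error of sampling with a bounded number of random bits.

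Assume that the code is good, and let $|B|\le RD_0$. We may round $B$ down to an integer vector, since this changes no comparison with an integer. Call $(a_1,\dots,a_i)$ *admissible* if

$$t^1(a_1)+\cdots+t^i(a_i)\le B.$$

Every prefix of an admissible sequence is admissible. Subtracting from $B$ the vectors of an admissible sequence of length $i-1$ leaves a nonnegative integer vector whose sum is at most

$$(Rr-i+1)W\le kW/s_i.$$

Such a sequence therefore has fewer than $k^2$ admissible extensions by one term. Let $Z_i$ be the set of last entries of admissible sequences of length $i$. We conclude that $\#Z_i\le k^{2r}$.

Let $\mathcal P$ consist of the first $rk^{4r+1}+1$ primes, each of which is at most $k^{O(r)}$. We claim that

$$\text{for some }p\in\mathcal P,\text{ reduction modulo }p\text{ is injective on every }Z_i.\tag{6}$$

Indeed, there are at most $rk^{4r}/2$ pairs of distinct elements that lie in a common $Z_i$, and each has a difference smaller than $2^b\le2^{2k}$. The product of these differences is at most $2^{rk^{4r+1}}$, so it cannot be divisible by all the primes in $\mathcal P$.

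### 4.4 Monotone decoding

For each $p\in\mathcal P$ and each $\alpha\in\{0,\dots,p-1\}^r$ we build a test $F_{p,\alpha}$. In this test, a value $a$ for block $i$ always ranges over those with $a\equiv\alpha_i\pmod p$.

The node $y_{i,a}$ will indicate that block $i$ has been decoded as $a$. The node $u_{i,j,\tau}$, for $0\le\tau\le iW$, will indicate that the first $i$ decoded vectors have sum $\tau$ in coordinate $j$. We set $u_{0,j,0}=\text{true}$ and, for $i=1,\dots,r$,

$$y_{i,a}=\bigwedge_{j=1}^k\ \bigvee_{\tau=0}^{(i-1)W}\Big(u_{i-1,j,\tau}\wedge[B_j\ge\tau+t^i_j(a)]\Big),\tag{7}$$

$$u_{i,j,\tau}=\bigvee_a\Big(y_{i,a}\wedge u_{i-1,\,j,\,\tau-t^i_j(a)}\Big).\tag{8}$$

Terms with an index out of range are omitted. Say that $(i,a)$ *satisfies* a clause if giving block $i$ the value $a$ makes one of the literals of the clause true. Define

$$F_{p,\alpha}=\bigwedge_{\text{clauses}}\ \ \bigvee_{(i,a)\text{ satisfying the clause}}y_{i,a},\qquad F=\bigwedge_{p\in\mathcal P}\ \bigvee_\alpha F_{p,\alpha}.\tag{9}$$

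We represent the constant true by $[B_1\ge0]$, and an empty disjunction by $[B_1\ge k^3+1]$. The latter is false for all the vectors in (T1) and (T2).

There are $k^{O(r^2)}$ pairs $(p,\alpha)$, and each $F_{p,\alpha}$ has size at most $m2^bk^{O(1)}$. This gives (4). The nodes $y_{i,a}$ have depth at most $5i-2$, so $F$ has depth at most $5r+2$.

**Satisfiable formulas.** Let $B$ be the codeword of a satisfying assignment $(a_1,\dots,a_r)$. Given $p$, choose $\alpha_i\equiv a_i\pmod p$. By induction on $i$, the node $y_{i,a_i}$ is true, and so is $u_{i,j,\tau}$ for $\tau=\sum_{l\le i}t^l_j(a_l)$. Hence $F_{p,\alpha}$ accepts $B$. Since $p$ was arbitrary, (T1) follows.

**Unsatisfiable formulas.** Suppose that the code is good and that $F$ accepts some $B$ with $|B|\le RD_0$. Choose $p$ as in (6). By (9), some $F_{p,\alpha}$ accepts $B$. We show by induction that for each $i$ one of two cases holds in this test.

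1. All the nodes $y_{i,a}$ and $u_{i,j,\tau}$ are false.
2. There is an admissible sequence $(a_1,\dots,a_i)$ such that $y_{i,a}$ is true exactly for $a=a_i$, and $u_{i,j,\tau}$ is true exactly for $\tau=\sum_{l\le i}t^l_j(a_l)$.

Case 2 holds for $i=0$, with the empty sequence. If case 1 holds for $i-1$, then by (7) and (8) it holds for $i$. If case 2 holds for $i-1$, then (7) says that $y_{i,a}$ is true exactly when $(a_1,\dots,a_{i-1},a)$ is admissible. All such $a$ lie in $Z_i$ and are congruent to $\alpha_i$, so by (6) there is at most one. Equation (8) now gives case 1 if there is none, and case 2 if there is one.

The true nodes $y_{i,a}$ thus give at most one value to each block. By (9) this partial assignment satisfies every clause, so $\varphi$ is satisfiable. This proves (T2).

## 5 Realizing a test as an RC circuit

A chain with at least $k$ stages *realizes* a test $F$ if it has the following properties.

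- **(R1)** If $F$ accepts an integer vector $t$, then $D^\star\le|t|+1$.
- **(R2)** If $x\in X$ and $D(x)\le k^3$, then $F$ accepts $(T_1(x),\dots,T_k(x))$.

We realize any test of depth $d$ by a single-node chain with $k$ stages, and by a gate chain with $k+d$ stages. Both constructions take time polynomial in $k$ and the size of the test. The *height* of a node is the length of the longest path to it from an input.

### 5.1 Single-node chains

Put $\bar\tau=k^3+1$. Include all the predicates $[B_j\ge\tau]$ among the nodes of $F$, and let $M$ be the number of nodes. Introduce a variable $x_v\in[0,1]$ for every node $v$, and write $x_{j,\tau}$ for the variables of the inputs. The polytope $X$ is defined by the constraints

- $x_v\le x_u$ for each predecessor $u$ of an AND node $v$;
- $x_v\le\sum_ux_u$, summed over the predecessors of an OR node $v$;
- $x_v=1$ at the output, and $x_{j,0}=1$ for all $j$.

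With $\mu=M^{-d}$ and $\Lambda=2k\bar\tau/\mu$, define

$$G_j(x)=\sum_{\tau=0}^{\bar\tau}\Lambda^\tau x_{j,\tau},\qquad C_j(x)=\sum_{\tau=0}^{\bar\tau}\Big(\tau+\frac1k\Big)\Lambda^\tau x_{j,\tau}.$$

These coefficients have polynomially many bits, and $T_j$ is a weighted mean of the numbers $\tau+1/k$.

If $F$ accepts $t$, let $x_v$ be the truth value of node $v$ on $t$. Then $x\in X$ and $T_j\le t_j+1/k$, which gives (R1).

Conversely, let $x\in X$, and let $B_j$ be the largest $\tau$ with $x_{j,\tau}\ge\mu$. By induction on the height $l$, every node with $x_v\ge\mu M^l$ is true on $B$. For an AND node, every predecessor has value at least $x_v$. For an OR node, some predecessor has value at least $x_v/M$. In particular the output is true, and $F$ accepts $B$.

The terms with $\tau<B_j$ carry a fraction at most $2/(\mu\Lambda)=1/(k\bar\tau)$ of the weight in $T_j$. Therefore

$$T_j\ge B_j\Big(1-\frac1{k\bar\tau}\Big)+\frac1k\ge B_j,$$

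and (R2) follows from monotonicity.

### 5.2 Gate networks

We first give a construction without levels, which will be used again in §7. Consider any circuit of AND and OR nodes, of depth $h\ge1$, in which every node has a path to the output. Let each input carry an integer weight $\tau\in[0,\bar\tau]$, where $\bar\tau\ge1$. Given rationals $\bar D\ge1$ and $0<\epsilon\le1$, we build a gate network, with one net for each node, that has the following properties.

- **(G1)** Suppose the circuit accepts when a set $Z$ of inputs is true. Then some feasible sizing gives each input net in $Z$ a time constant at most $\tau+\epsilon$, and every other net a time constant at most $\epsilon$.
- **(G2)** Suppose a feasible sizing gives every net a time constant at most $\bar D$. Then the circuit accepts when the true inputs are those whose time constant is at least their weight.

The net of an AND node is driven by one gate, whose inputs are all the predecessors of the node. The net of an OR node is driven by parallel one-input gates, one for each predecessor. These gates have $\sigma_g=0$. The net of an input of weight $\tau$ is driven by a gate with no inputs and $\sigma_g=\tau$, in parallel with a fixed conductance $g_0$. The output net has a fixed capacitance $\eta$. With $M$ now denoting the number of gates, we take

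$$\eta=\frac\epsilon M,\qquad\theta=\frac{\eta}{\bar DM},\qquad g_0=\frac{\eta\theta^h}{\bar\tau},\qquad x_{\min}=\frac{\epsilon g_0}{\bar\tau+1}.$$

The *load* of a net is its capacitance apart from the term $\sigma_gx_g$. Every load is positive and at most $\epsilon$. An input net whose gate has size $x_g$ has time constant

$$\frac{\tau x_g+\text{load}}{x_g+g_0}.\tag{10}$$

To verify (G1), evaluate the circuit on $Z$. Give size one to the gates that drive input nets in $Z$, and to those gates of AND and OR nodes whose inputs are all true. Give the remaining gates size $x_{\min}$.

A true net has a driver of size one. Its time constant is at most $\tau+\epsilon$ if it is an input, and at most $\epsilon$ otherwise. A false net is not the output, and feeds only gates of size $x_{\min}$, so its load is at most $\epsilon x_{\min}$. If it is not an input, its conductance is at least $x_{\min}$, and its time constant is at most $\epsilon$. If it is an input, (10) is at most $(\bar\tau+1)x_{\min}/g_0=\epsilon$.

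To verify (G2), we show by induction on $l$ that a node of height $l$ whose load is at least $\eta\theta^{h-l}$ is true. For an input, such a load is at least $\tau g_0$, so (10) is at least $\tau$. For any other node, the total conductance is at least the load divided by $\bar D$. Some gate that drives it therefore has size at least

$$\frac{\eta\theta^{h-l}}{\bar DM}=\theta^{h-l+1}.$$

All the input nets of this gate have load at least $\eta\theta^{h-l+1}$ and height at most $l-1$. Since $\theta\le1$, they are true by induction, and hence so is the node. The output has height $h$ and load $\eta$, which proves (G2).

### 5.3 Gate chains

Delete the nodes of $F$ that have no path to the output. Put the input $[B_j\ge\tau]$ in level $j$, with weight $\tau$, and put each node of height $l\ge1$ in level $k+l$. Subdivide the arcs with OR nodes of fan-in one, so that every arc joins consecutive levels. Now apply §5.2 with $\bar D=k^3$ and $\epsilon=1/(k+d)$. A level that is empty receives one fixed net with time constant $\epsilon$.

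If $F$ accepts $t$, then (G1) gives a sizing with $T_j\le t_j+\epsilon$ for $j\le k$ and $T_j\le\epsilon$ for $j>k$. This is (R1). If $D(x)\le k^3$, then (G2) applies. Every input $[B_j\ge\tau]$ that is true in (G2) satisfies $T_j(x)\ge\tau$, so (R2) follows from monotonicity.

## 6 Proof of the lower bound

Combining §4 and §5, we obtain a chain of either class with between $k$ and $k+5r+2$ stages. Its length, and the time needed to construct it, are bounded as in (4). By (T1), (R1), (T2) and (R2),

$$\begin{aligned}\varphi\text{ satisfiable}&\ \Longrightarrow\ D^\star\le D_0+1,\\ \varphi\text{ unsatisfiable}&\ \Longrightarrow\ D^\star>RD_0\ \text{ with probability at least }0.9.\end{aligned}$$

Suppose an algorithm achieves a factor $\rho$ on this chain, where

$$\rho(D_0+1)\le RD_0.\tag{11}$$

We declare $\varphi$ satisfiable if the algorithm returns a feasible design with delay at most $RD_0$. For both classes this can be checked in polynomial time. The answer is correct with probability at least $2/3$. It remains to choose the parameters.

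### Fixed factor

Suppose that Theorem 2(a) fails. We may assume that $\gamma\ge1$ and, after increasing $\rho$ slightly, that $\rho$ is rational. Fix $r$ and take $R=\rho+1/r$. Then (11) holds as soon as $k^2\ge\rho$.

Comparing the sum with an integral gives

$$\sum_{i=1}^rs_i\ \ge\ k\sum_{l=0}^{r-1}\frac1{Rr-l}-r\ \ge\ k\ln\beta_r-r,\qquad\text{where}\quad\beta_r=\frac{\rho r+2}{(\rho-1)r+2}.$$

Every $s_i$ grows linearly with $k$. For large $k$, the largest $b_i$ allowed by (3) are therefore nonnegative, and add up to at least $k\log_2\beta_r-O(\log k)$. A formula with $n$ variables can thus be encoded with

$$k=\frac n{\log_2\beta_r}+O(\log n),\qquad b\le\frac{2k}{(\rho-1)r}.$$

The total running time is $O\big(\gamma^{k+5r+2}(m2^bk^{r^2})^{c'}\big)$, where $c'$ depends only on $c$. For fixed $r$ this is $2^{\kappa n}(mn)^{O(1)}$, with

$$\kappa=\frac1{\log_2\beta_r}\left(\log_2\gamma+\frac{2c'}{(\rho-1)r}\right).$$

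As $r\to\infty$ we have $\beta_r\to\rho/(\rho-1)>\gamma$. Hence $\kappa<1$ for some fixed $r$. This value does not depend on the clause width $\ell$, and $m$ is polynomial in $n$ for each $\ell$. That contradicts SETH, and proves part (a).

### Polynomial time

Suppose that a polynomial-time algorithm achieves a factor $o(k/\log k)$. Fix $r$. Pad a 3-CNF formula with unused variables so that $r^3$ divides $n$, and take

$$b_i=n/r,\qquad k=2^{n/r^3},\qquad R=\frac k{4n}=\frac k{4r^3\log_2k}.$$

Then $s_i\ge4n/r$ and $12k^22^{b_i}\le12\cdot2^{3n/r}$, so (3) holds for large $n$. For large $n$ we also have $R>1$, and the factor achieved by the algorithm is at most $R/2$, which gives (11).

Since $k^{r^2}=2^{n/r}$, the total time is $(m\,2^{2n/r})^{c'}$, with $c'$ independent of $r$. As $r$ is arbitrary, this contradicts ETH. The proof of Theorem 2 is complete.

## 7 Other arrangements of the stages

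### Timing graphs

Now let the stages be the vertices of a directed acyclic *timing graph*. The delay is the largest sum of dominant time constants along a path, and the *depth* $k$ is the largest number of stages on a path. Giving every stage the same budget, that is, minimizing $\max_jT_j$, is one GEVP and achieves the factor $k$. In this setting no improvement is possible.

**Theorem 3.** *For every fixed $k\ge2$ and $1\le\rho<k$, it is NP-hard to approximate within the factor $\rho$ the minimum delay for timing graphs of depth $k$. This holds when the stages are the nets of a gate network and the timing graph is given separately.*

Let $\varphi$ be a 3-CNF formula. By adding the clauses $v\vee\bar v$, we may assume that every literal occurs. We define recursively a graph $H_k$ of depth $k$, and a monotone circuit $F_k$ whose inputs are the vertices of $H_k$. The graph $H_1$ is one vertex, and $F_1$ is its input.

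For $k\ge2$ and each variable $v$, take a copy of $H_{\lfloor k/2\rfloor}$ for the literal $v$ and a copy of $H_{\lceil k/2\rceil}$ for $\bar v$. Add all arcs from the first copy to the second. The graph $H_k$ is the disjoint union of these graphs. The circuit $F_k$ is $\varphi$ with each literal replaced by the circuit of its copy. For fixed $k$ both have polynomial size.

If $\varphi$ is satisfiable, then $F_k$ accepts a set that meets every path at most once. We obtain it by choosing such a set, inductively, in the copy of each true literal. If $\varphi$ is unsatisfiable, a set accepted by $F_k$ must make the circuits of both $v$ and $\bar v$ accept, for some $v$. By induction it then contains a path with $\lfloor k/2\rfloor+\lceil k/2\rceil=k$ vertices.

Apply §5.2 to $F_k$, with all weights equal to one and $\bar D=k$. Use $H_k$ as the timing graph on the input nets, and leave the other nets isolated. In the satisfiable case (G1) gives a delay of at most $1+k\epsilon$. In the unsatisfiable case (G2) rules out any delay below $k$. Taking $\epsilon$ small proves the theorem.

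One may also require timing arcs from the inputs of every gate to its output. Adding them raises the depth to at most $k+2\lceil\log_2k\rceil$, and the same argument still gives hardness for every factor below $k$.

### Stages without loops

The parallel drivers in our instances form resistor loops through the sources. Without loops the difficulty disappears, for a known reason. Suppose the resistive branches of a stage form a spanning tree of its nodes and ground, and each conductance is constant or proportional to one positive variable. The capacitances may be floating, and are affine with nonnegative coefficients.

Split each capacitor into parallel ones that depend on at most one variable. With $A_r$ and $A_c$ the reduced incidence matrices of the resistors and the capacitors, the dominant time constant is

$$\big\|\mathbf{diag}(g)^{-1/2}A_r^{-1}A_c\,\mathbf{diag}(c)^{1/2}\big\|^2.$$

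Along a line in the variables $\log x$, this matrix is an entire function of the line parameter, and its norm depends only on the real part of that parameter. By the three lines theorem the norm is log-convex (compare [SO90]). Sums and maxima of such time constants are therefore convex in $\log x$, as is the area. In particular, the repeater example of [VBE96] is a convex problem in the logarithms of the sizes, and needs no splitting.

### Summary

| Structure | Goal | Sufficient | Lower bound |
|---|---|---|---|
| chain | fixed factor $\rho$ | $O((\rho/(\rho-1))^k)$ GEVPs | no smaller base (SETH) |
| chain | polynomially many GEVPs | factor $k/(a\ln k)$, any fixed $a>0$ | no factor $o(k/\log k)$ in polynomial time (ETH) |
| timing graph of fixed depth $k$ | one GEVP | factor $k$ | any smaller factor is NP-hard |

Table 1: *Bounds for multistage delay.* ETH and SETH are the randomized hypotheses of §3.3.

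## 8 Conclusions

### Scope of the lower bounds

Theorem 2 is conditional, and concerns the dependence on $k$ when any polynomial dependence on $N$ is allowed. The instances in part (a) may have length $2^{\delta k}$, where $\delta>0$ can be taken as small as we like. In part (b) their length is polynomial in $k$, with a degree that depends on the algorithm being refuted. The element values span an exponential range, and in the gate chains consecutive stages share many variables. We do not know whether the same bounds hold when all element values are within a constant factor of each other.

### General conclusions

Fixing a split of the delay might seem a crude way to restore quasiconvexity. Under the stated hypotheses, nothing essentially better exists in the generality of the affine model. For a chain, choosing the splits at random, without looking at the circuit, already gives the best exponential rate at every fixed accuracy. For a timing graph, the equal split already gives the best factor available in polynomial time.
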